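\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Least-Squares Proof of Asymptotic Learning\\
in Feedforward Networks with Broadcast Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider nodes that decide in turn between two hypotheses, each using a private signal and randomly flipped copies of all earlier decisions. Zhang, Chong, Pezeshki, and Moran showed that if the signals have unbounded likelihood ratios and the flipping probabilities $q_k$ stay away from $1/2$, then the error probability of the myopic strategy tends to $0$. We derive this theorem from two elementary inequalities for the mean-square error of the public belief. The proof uses neither martingale convergence nor an imitation argument. It also gives an explicit error bound, and it works whenever $\sum_k(1-2q_k)^2=\infty$, a condition that we show to be necessary. For completeness, we add short proofs of the companion results on bounded memory and on erased decisions.
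\end{abstract}

\section{Introduction}
Nodes $a_1,a_2,\ldots$ choose one after another between hypotheses $H_0$ and $H_1$. Node $a_k$ sees a private signal $X_k$ and the messages of the last $m_k$ nodes. It makes a decision $d_k\in\{0,1\}$ and broadcasts it over a channel that may flip or erase it. Does the probability of a wrong decision tend to $0$?

The question arises in sensor networks, where one-bit reports cross unreliable links, and in social learning, where earlier choices may be misreported. In social learning it is usual to assume that nodes are \emph{myopic}: each minimizes its own error probability, with no concern for later nodes.

Zhang \emph{et al.}~\cite{ZCPM} prove several results about this model. We take their main theorem to be \cite[Theorem~5]{ZCPM}: myopic nodes that hear all their predecessors learn the true hypothesis in spite of random flipping. Our purpose is to give a simpler proof of it under the same assumptions.

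\subsection{Related Work}
Cover~\cite{Cover} studies perfect links with $m_k=1$. Banerjee~\cite{Banerjee} and Bikhchandani \emph{et al.}~\cite{BHW} show that myopic nodes with $m_k=k-1$ can settle on the wrong decision. When likelihood ratios are unbounded, there are two established ways to prove that they do not.

The first is the martingale method of Smith and S\o rensen~\cite{SS}, which is followed in~\cite{ZCPM}. Under each hypothesis, one obtains an almost sure limit of the public likelihood ratio from Doob's theorem, analyzes the Bayesian update along sample paths to identify the limit, and returns to error probabilities by bounded convergence. Xu~\cite{Xu}, as described in~\cite{Zhao}, characterizes learning from more general public signals about past decisions.

The second is the improvement principle of Banerjee and Fudenberg~\cite{BF} and Acemoglu \emph{et al.}~\cite{ADLO}: a node can copy a predecessor and then do better by using its own signal. Flipping spoils the copy. Zhao~\cite{Zhao}, in the closest recent work, repairs it by \emph{corrected imitation}. One builds an unbiased estimate of each earlier decision, controls the variance of a weighted average of these estimates, converts the average into a randomized guess, and applies the improvement principle to that guess. The result is a sharp criterion in terms of Hellinger affinities. Zhao's noise is drawn afresh for each recipient, whereas here all recipients hear the same message, but the method adapts. Unlike our least-squares argument, it does not need full memory.

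Our proof keeps the insight of~\cite{SS} that an undecided public belief must go on moving. We measure the movement by an energy increment, a standard device found, for example, in repeated games~\cite{AM} and in the regularity lemma~\cite{Tao}. In social learning, mean-square error is used in \cite[Example~5]{Zhao}, and Chen~\cite[Theorem~3]{Chen} obtains a learning condition by summing squared differences of decision probabilities.

\subsection{Contributions}
We work with two numbers: the mean-square error $V_k$ of the public belief, and the covariance $c_k$ between the error of that belief and the decision $d_k$. The proof of the main theorem (Theorem~\ref{thm:main}) consists of two steps:
\begin{itemize}
\item[1)] Unbounded likelihood ratios keep $c_k$ away from $0$ unless $V_k$ is small.
\item[2)] Broadcasting $d_k$ lowers $V_k$ by at least $(1-2q_k)^2c_k^2$.
\end{itemize}
In contrast to the martingale method, we never compute the Bayesian update or take a limit of random variables. In contrast to corrected imitation, we need no decoding, averaging, randomized guess, or improvement principle. The only tool is that a conditional mean minimizes mean-square error.

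The proof is complete at the end of Section~III-A. The rest of the paper is supplementary. Section~III-B gives the exact condition for learning when $q_k$ may approach $1/2$; it is the broadcast counterpart of Zhao's criterion. Section~III-C treats convergence rates, and Section~IV recovers the limited-memory results of~\cite{ZCPM} by known methods.

\section{Preliminaries}
Let $\theta\in\{0,1\}$ be the index of the true hypothesis, with prior probabilities $\pi_0,\pi_1>0$. We write $\PP_j$ and $\EE_j$ for probability and expectation given $\theta=j$, and $\EE_j[Y;A]$ for $\EE_j[Y\mathbf 1_A]$. The error probability of $a_k$ is $\PP_e^k=\PP(d_k\ne\theta)$. The model is that of~\cite{ZCPM}.

\begin{enumerate}
\item Given $\theta=j$, the signals $X_k$ are independent with common law $\PP_j^X$. The two laws are mutually absolutely continuous. Let $L_k=(d\PP_1^X/d\PP_0^X)(X_k)$, and let $L$ denote a generic copy of $L_k$.

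\item The likelihood ratio is \emph{unbounded}: $L$ has essential infimum $0$ and essential supremum $\infty$. Thus, for every $\epsilon\in(0,1/2]$,
\begin{equation}\label{eq:delta}
\delta_\epsilon=\tfrac12\min\{\PP_1(L>1/\epsilon),\,\PP_0(L\le\epsilon)\}>0.
\end{equation}

\item A channel turns $d_k$ into a message $\hat d_k$, using randomness independent of $\theta$, the signals, and the other channels. Node $a_k$ receives $D_k=(\hat d_{k-m_k},\ldots,\hat d_{k-1})$. Given $\theta$, the signal $X_k$ is independent of $D_k$.

\item The \emph{public belief} is $b_k=\PP(\theta=1\mid D_k)$. By item~1, the same values of $D_k$ are possible under both hypotheses, so $0<b_k<1$.

\item A \emph{decision strategy} specifies each $d_k$ as a function of $(X_k,D_k)$. The \emph{myopic strategy} uses the maximum a-posteriori probability test:
\[
d_k=1 \iff L_k>\tau_k,\qquad \tau_k=(1-b_k)/b_k.
\]
Given $D_k$, this test has the least possible error probability, namely $r(b_k)$, where
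\begin{equation}\label{eq:r}
r(b)=\EE_0\min\{1-b,\,bL\}\le\min\{1-b,\,b\}.
\end{equation}
\end{enumerate}

\section{Random Flipping}
In this section $m_k=k-1$. The message $\hat d_k$ equals $1-d_k$ with probability $q_k$, and equals $d_k$ otherwise. Let $\lambda_k=1-2q_k$.

\subsection{Uniformly Informative Nodes}

\begin{Theorem}[{\cite[Theorem 5]{ZCPM}}]\label{thm:main}
Suppose that $\inf_k|q_k-1/2|>0$. Then, the myopic strategy satisfies $\PP_e^k\to0$.
\end{Theorem}

\begin{IEEEproof}
Let
\begin{align*}
V_k&=\EE[(\theta-b_k)^2]=\EE[b_k(1-b_k)],\\
c_k&=\EE[(\theta-b_k)d_k].
\end{align*}
By \eqref{eq:r}, $\PP_e^k\le\EE\min\{b_k,1-b_k\}\le2V_k$, so it suffices to show that $V_k\to0$. Fix $\epsilon\in(0,1/2]$.

\emph{Step 1.} For $t>0$, let $\Delta(t)=\PP_1(L>t)-\PP_0(L>t)$. Because $L$ is the likelihood ratio,
\[
\Delta(t)=\EE_1[1-1/L;\,L>t]=\EE_0[1-L;\,L\le t].
\]
Use the first expression when $t\ge1$ and the second when $t\le1$. The integrand is then non-negative, so $\Delta(t)\ge0$. If $\epsilon\le t\le1/\epsilon$, then restricting the integral to $\{L>1/\epsilon\}$ or $\{L\le\epsilon\}$, respectively, gives $\Delta(t)\ge\delta_\epsilon$. The threshold $\tau_k$ lies in this range whenever $b_k(1-b_k)\ge\epsilon$.

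Given $D_k$, the error $\theta-b_k$ equals $1-b_k$ with probability $b_k$, and equals $-b_k$ otherwise. Therefore,
\begin{equation}\label{eq:one}
c_k=\EE[b_k(1-b_k)\Delta(\tau_k)]\ge\delta_\epsilon(V_k-\epsilon).
\end{equation}

\emph{Step 2.} Given $(\theta,D_k,d_k)$, the mean of $\hat d_k$ is $q_k+\lambda_kd_k$. Since $\EE[\theta-b_k]=0$, we get $\EE[(\theta-b_k)\hat d_k]=\lambda_kc_k$. Among all estimates of $\theta$ based on $(D_k,\hat d_k)$, the conditional mean $b_{k+1}$ has the least mean-square error. Compare it with the estimate $b_k+\lambda_kc_k\hat d_k$, expand the square, and use $\hat d_k^{\,2}\le1$:
\begin{equation}\label{eq:two}
V_{k+1}\le\EE[(\theta-b_k-\lambda_kc_k\hat d_k)^2]\le V_k-\lambda_k^2c_k^2.
\end{equation}

Summing \eqref{eq:two} gives $\sum_k\lambda_k^2c_k^2\le V_1$. Since $\inf_k|\lambda_k|>0$, we have $c_k\to0$. Now \eqref{eq:one} gives $\limsup_kV_k\le\epsilon$, and $\epsilon$ is arbitrary.
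\end{IEEEproof}

\begin{rem}[Other channels]
For any channel and any set $A_k$ of outputs, Step~2 holds with $\mathbf 1\{\hat d_k\in A_k\}$ in place of $\hat d_k$ in the comparison estimate, and with
\[
\lambda_k=\PP(\hat d_k\in A_k\mid d_k=1)-\PP(\hat d_k\in A_k\mid d_k=0).
\]
Taking $A_k=\{1\}$ covers unequal flipping probabilities. Taking $A_k=(F_k/2,\infty)$ covers the Gaussian channel $\hat d_k=F_kd_k+\mathcal N_k$ of \cite[Remark~3]{ZCPM}.
\end{rem}

\subsection{Asymptotically Uninformative Nodes}
We now allow an arbitrary sequence $\{q_k\}$ and put $\Lambda_k=\sum_{j<k}\lambda_j^2$. Let $\kappa=\EE_0\min\{1,L\}>0$. Since $\min\{1-b,bL\}\ge\min\{b,1-b\}\min\{1,L\}$, every decision strategy satisfies
\begin{equation}\label{eq:lower}
\PP_e^k\ge\EE\, r(b_k)\ge\kappa\,\EE\min\{b_k,1-b_k\}\ge\kappa V_k.
\end{equation}
This holds for all channels and memory sizes.

\begin{Theorem}\label{thm:sharp}
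For $\epsilon\in(0,1/2]$ and $\Lambda_k>0$, the myopic strategy satisfies
\begin{equation}\label{eq:bound}
\PP_e^k\le2\epsilon+\frac{1}{\delta_\epsilon\sqrt{\Lambda_k}}.
\end{equation}
In particular, $\PP_e^k\to0$ if $\sum_k\lambda_k^2=\infty$. If $\sum_k\lambda_k^2<\infty$, then no decision strategy achieves $\PP_e^k\to0$.
\end{Theorem}

\begin{IEEEproof}
Inequalities \eqref{eq:one} and \eqref{eq:two} hold for any $\{q_k\}$. By \eqref{eq:two}, $\{V_k\}$ is non-increasing. If $V_k>\epsilon$, then \eqref{eq:one} gives $c_j\ge\delta_\epsilon(V_k-\epsilon)>0$ for all $j<k$, and summing \eqref{eq:two} gives
\[
\delta_\epsilon^2(V_k-\epsilon)^2\Lambda_k\le V_1\le1/4.
\]
Together with $\PP_e^k\le2V_k$, this proves \eqref{eq:bound}.

The converse uses the classical contraction of correlation by a binary symmetric channel (cf.~\cite{AG}). Fix any strategy and condition on $D_k$. The mean of $\hat d_k$ is at least as close to $1/2$ as that of $d_k$, so $\Var d_k\le\Var\hat d_k$. By the Cauchy--Schwarz inequality,
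\[
\Cov(\theta,\hat d_k)^2=\lambda_k^2\Cov(\theta,d_k)^2
\le\lambda_k^2\Var\theta\,\Var\hat d_k.
\]
Since $\hat d_k$ is binary, $b_{k+1}$ is the affine regression of $\theta$ on $\hat d_k$. It lowers the mean-square error by $\Cov(\theta,\hat d_k)^2/\Var\hat d_k\le\lambda_k^2\Var\theta$, or by $0$ if $\hat d_k$ is constant. Averaging over $D_k$ gives $V_{k+1}\ge(1-\lambda_k^2)V_k$. Choose $K$ with $\sum_{j\ge K}\lambda_j^2\le1/2$. Then, \eqref{eq:lower} gives $\PP_e^k\ge\kappa V_K/2>0$ for all $k\ge K$.
\end{IEEEproof}

For example, if $\lambda_k=k^{-\alpha}$ with $\alpha>0$, then learning occurs exactly when $\alpha\le1/2$. The necessary condition from \cite[Theorem~7]{ZCPM} excludes only $\alpha>1$.

\subsection{Polynomial Tails}
The rate estimates of~\cite{ZCPM} assume that $L/(1+L)$ has densities $x\rho(x)$ under $H_1$ and $(1-x)\rho(x)$ under $H_0$, where $\rho(x)\sim\gamma(1-x)^\beta$ as $x\to1$, for some $\gamma>0$ and $\beta\ge0$. Integration gives, as $t\to\infty$,
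\begin{equation}\label{eq:tail}
\begin{aligned}
\PP_1(L>t)&=\Theta(t^{-\beta-1}),\\
\PP_0(L>t)&=\Theta(t^{-\beta-2}).
\end{aligned}
\end{equation}

\begin{Prop}\label{prop:rate}
Suppose that \eqref{eq:tail} and the assumption of Theorem~\ref{thm:main} hold. Then, under the myopic strategy:
\begin{itemize}
\item[(i)] $\PP_0(d_k=1)=\Omega(k^{-(\beta+2)/(\beta+1)})$.
\item[(ii)] If also $\PP_0(L\le1/t)=\Omega(t^{-\beta-1})$, then $\PP_e^k=O(k^{-1/(2\beta+4)})$.
\end{itemize}
\end{Prop}

\begin{IEEEproof}
For (ii), we have $\delta_\epsilon=\Omega(\epsilon^{\beta+1})$ and $\Lambda_k=\Theta(k)$; take $\epsilon=k^{-1/(2\beta+4)}$ in \eqref{eq:bound}. Part (i) is proved in the Appendix.
\end{IEEEproof}

Part (i) is the error bound of \cite[Theorems~6 and 10(1)]{ZCPM}. Part (ii) supplies a bound in the other direction, which we do not claim to be tight.

\section{Limited Memory}
In this section $m_k$ may be smaller than $k-1$. We also consider \emph{random erasure}: given $d_k=i$, the message $\hat d_k$ is a blank symbol $e$ with probability $\eta_{k,i}$, and is $i$ otherwise.

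\subsection{Bounded Memory}
The argument used for erasures in~\cite{ZCPM} handles both channels once it is combined with \eqref{eq:lower}.

\begin{Theorem}[{\cite[Theorems 1 and 4]{ZCPM}}]
Suppose that $m_k\le C$ for all $k$. Suppose also that, for some $\epsilon>0$, either all channels erase with $\eta_{k,i}\ge\epsilon$, or all channels flip with $q_k\in[\epsilon,1-\epsilon]$. Then, every decision strategy satisfies $\PP_e^k\ge\kappa\epsilon^C\min\{\pi_0,\pi_1\}$.
\end{Theorem}

\begin{IEEEproof}
Let $h$ be the all-blank string in the first case and the all-zero string in the second. Each of its symbols has conditional probability at least $\epsilon$, whatever came before. Hence $\PP_j(D_k=h)\ge\epsilon^C$ for $j=0,1$. Now apply \eqref{eq:lower}, noting that $\EE\min\{b_k,1-b_k\}\ge\min_j\pi_j\PP_j(D_k=h)$.
\end{IEEEproof}

\subsection{Random Erasure with Unbounded Memory}
An unerased message can be copied, so the improvement principle of~\cite{ADLO} applies here; see also \cite[Example~1]{Zhao}. Let $\eta_j=\max\{\eta_{j,0},\eta_{j,1}\}$, and let $J_{k,K}$ be the set of indices $j\ge K$ with $k-m_k\le j<k$.

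\begin{Theorem}\label{thm:erasure}
Suppose that $\prod_{j\in J_{k,K}}\eta_j\to0$ as $k\to\infty$, for every fixed $K$. Then, the myopic strategy satisfies $\PP_e^k\to0$.
\end{Theorem}

\begin{IEEEproof}
Let $R_k=\EE\min\{b_k,1-b_k\}$. This is the least error probability of any guess, randomized or not, based on $D_k$ alone. One such guess is the following. Mark each unerased message $\hat d_j=i$ with probability $(1-\eta_j)/(1-\eta_{j,i})$, and copy the last marked message with index in $J_{k,K}$. If there is none, guess $0$.

Message $j$ is marked with probability $1-\eta_j$, regardless of $\theta$, $d_j$, and everything earlier. The event that $j$ is copied depends only on the marks from $j$ onward, so it is independent of $(\theta,d_j)$. Hence
\[
R_k\le\sup_{j\ge K}\PP_e^j+\prod_{j\in J_{k,K}}\eta_j.
\]
Letting $k\to\infty$ and then $K\to\infty$ gives $\limsup_kR_k\le p$, where $p=\limsup_k\PP_e^k$.

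Fix $\epsilon\in(0,1/2]$. With $\tau=(1-b)/b$, the definition of $r$ gives
\[
r(b)=b\,\EE_1\min\{1,\tau/L\}=(1-b)\,\EE_0\min\{1,L/\tau\}.
\]
If $\min\{b,1-b\}\ge2\epsilon$, then $2\epsilon\le\tau\le1/(2\epsilon)$, so both expectations are at most $1-\delta_\epsilon$ by \eqref{eq:delta}. Using \eqref{eq:r} for all other $b$, we obtain
\[
\PP_e^k\le(1-\delta_\epsilon)R_k+2\epsilon\delta_\epsilon.
\]
Thus $p\le(1-\delta_\epsilon)p+2\epsilon\delta_\epsilon$, that is, $p\le2\epsilon$. Hence $p=0$.
\end{IEEEproof}

The assumption holds when $m_k\to\infty$ and $\sup_j\eta_j<1$, which gives \cite[Theorem~2]{ZCPM}. It also allows $\eta_j\to1$. For instance, with full memory it holds whenever $\sum_j(1-\eta_j)=\infty$.

\section{Concluding Remarks}
Learning under random flipping follows from inequalities \eqref{eq:one} and \eqref{eq:two}. The first involves only the signal distribution, and the second only the channel. The same mean-square error shows that $\sum_k(1-2q_k)^2=\infty$ is the exact condition for learning with full memory.

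We have not revisited the remaining results of~\cite{ZCPM}: the rates for erasures and for $q_k\to1/2$, the almost sure statements about the public belief, and the conditions for herding. Two questions are left by our analysis. One is to close the gap between the bounds in Proposition~\ref{prop:rate}. The other is whether \eqref{eq:two} has an equally short substitute when old messages are forgotten.

\appendix[Proof of Proposition 1(i)]
Let $s=\beta+1$. Choose $C>0$ and $T\ge1$ such that $\PP_1(L>t)\le Ct^{-s}\le1/2$ for all $t\ge T$. By Bayes' rule,
\begin{equation}\label{eq:update}
\tau_{k+1}=\tau_k\,\frac{\PP_0(\hat d_k\mid D_k)}{\PP_1(\hat d_k\mid D_k)}.
\end{equation}
If $\tau_k\ge T$, then
\[
\PP_1(d_k=i\mid D_k)\ge(1-C\tau_k^{-s})\,\PP_0(d_k=i\mid D_k).
\]
For $i=1$ this follows from $\Delta\ge0$, and for $i=0$ from the choice of $C$. The inequality is preserved by the channel. Since $(1-x)^{-s}\le1+2^{s+1}x$ on $[0,1/2]$, we get
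\begin{equation}\label{eq:growth}
\tau_{k+1}^s\le\tau_k^s+2^{s+1}C\quad\text{whenever }\tau_k\ge T.
\end{equation}

Because $\pi_0\EE_0[b_k^2]\le V_k\to0$, there exist $K$ and a value $h$ of $D_K$ with $\PP_0(D_K=h)>0$ on which $\tau_K\ge2T$. By \eqref{eq:update}, $\{1/\tau_k\}$ is a non-negative martingale under $H_0$. We use the maximal inequality~\cite{Durrett}: a non-negative martingale started at $x$ ever reaches level $y>0$ with probability at most $x/y$. Given $H_0$ and $D_K=h$, it shows that $\tau_k\ge T$ for all $k\ge K$ with probability at least $1/2$. On this event, \eqref{eq:growth} gives $\tau_k\le C'k^{1/s}$ for a constant $C'$. Since $L_k$ and $\tau_k$ are independent under $H_0$, we have, for $k\ge K$,
\[
\PP_0(d_k=1)\ge\tfrac12\,\PP_0(D_K=h)\,\PP_0(L>C'k^{1/s}).
\]
By \eqref{eq:tail}, the right side is $\Omega(k^{-(\beta+2)/(\beta+1)})$.

\end{document}
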